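\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ep}{\E_{\mathrm{pers}}}
\newcommand{\Ec}{\E_{\mathrm{com}}}

\title{When Does a Personalization Cap End Polarization?\\ A Sharp Threshold for Averaging Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borgs, Chayes, Ikeokwu and Vitercik proposed to fight polarization with a cap on personalization: every user's feed must dominate $\gamma$ times the average feed. Their users never change their minds, so their analysis leaves open whether the cap ends polarization. We answer this question for a class of averaging dynamics. Each of $n$ users holds an opinion in $[0,1]$, reads one post per round, and moves toward it. Like-minded posts get weight $\beta<1$, and other posts get a positive but possibly smaller weight. The platform sees all opinions and may use any adaptive policy that obeys the cap, imposed author by author. All parameters are fixed as $n$ grows.

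The cap alone lets polarization last polynomially long. For every $\gamma\in(0,1]$, the worst-case expected cumulative variance of opinions is $n^{\kappa+o(1)}$, where $\kappa=\log(1-\beta)/\log(1-\gamma/2)$. If each post is also limited to $C$ expected readers, there is a sharp threshold at $(1-\gamma)C^{\beta}=1$. Below it, the expected variance decays exponentially under every policy, at a rate independent of $n$. Above it, the worst case is $n^{\theta+o(1)}$, where $\theta>0$ solves $1-\beta+\beta C^{-\theta}=(1-\gamma)^{\theta}$, and the platform can spread the opinion of $m\gg\log n$ extremists to everyone in $O(\log n)$ rounds. Neither the threshold nor the exponents depend on how heavily users discount opposing views.
\end{abstract}

\section{Introduction}
Proposals to regulate filter bubbles rest on a premise: if people are made to see some of what everyone else sees, their opinions will draw together. Borgs, Chayes, Ikeokwu and Vitercik~\cite{BCIV} turned this into a precise rule, the \emph{personalization cap}. If $p_i$ is the distribution of content shown to user $i$ and $\bar p$ is its average over users, the cap demands $p_i\ge\gamma\bar p$. The regulator never has to judge any content, because the platform itself determines $\bar p$. Borgs et al.\ study who bears the cost of this rule and how fast a platform can learn under it. Preferences are fixed in their model, so the premise is not tested there.

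We test it in a setting that favors the cap. Users are drawn toward whatever they read, and opposing views never cause a backlash. If users averaged linearly over their \emph{expected} feeds, giving the feed weight $\beta$, the cap would be Doeblin's condition, and the range of opinions would shrink by a factor $1-\beta\gamma$ in every round.

Users read samples, however. Some of them miss the mandated content several times in a row, and the platform can make exactly these users its next influencers. We determine when this selection effect defeats the cap, and for how long.

\subsection{Our contributions}

\subsubsection{Modeling contributions}
We let the arms of the recommendation problem be the users' own posts. Opinions are scalar, each user reads one post per round, and the platform observes all opinions. A reader moves toward a post with a positive weight that may decrease with the distance between the two opinions. At distance zero this weight is $\beta<1$. We judge a regulation by the largest expected cumulative variance of opinions that a compliant platform can produce.

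\paragraph{Limiting reach.} Alongside the cap we study a \emph{reach limit}: no post may have more than $C$ expected readers in a round. Like the cap, this rule has one parameter and does not refer to what posts say.

\subsubsection{Technical contributions}
Let $\rho=(1-\gamma)C^\beta$. For fixed parameters and $n\to\infty$, Theorems~\ref{thm:cap} and~\ref{thm:main} give the following classification.
\begin{center}
\begin{tabular}{lll}
\hline
Regulation & Worst-case polarization & Exponent\\ \hline
cap only & $n^{\kappa+o(1)}$ & $1-\beta=(1-\gamma/2)^\kappa$\\
cap and reach limit, $\rho>1$ & $n^{\theta+o(1)}$ & $1-\beta+\beta C^{-\theta}=(1-\gamma)^\theta$, $\theta>0$\\
cap and reach limit, $\rho=1$ & $n^{o(1)}$ & \\
cap and reach limit, $\rho<1$ & $\Theta(1)$ & \\ \hline
\end{tabular}
\end{center}
For example, take $\beta=0.1$ and $\gamma=0.2$. The cap alone lets polarization last $n^{1-o(1)}$ rounds. A reach limit of $9$ makes its duration independent of $n$, and a reach limit of $10$ does not.

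\paragraph{Upper bounds.} When $\rho<1$, polarization decays exponentially and a small fringe has little influence on the outcome. The decay persists, up to a residual error, if users are slightly stubborn, or if the cap is imposed only on $k$ ideological categories and is slightly violated (Corollary~\ref{cor:robust}). Above the threshold we prove upper bounds with the exact exponent.

\textbf{Key challenge.} The platform reacts to every random outcome. It can increase the variance and move the mean, so neither serves as a potential. The range of opinions never grows, but it is set by the two luckiest users. We construct a softened range that is a supermartingale when $\rho<1$. Above the threshold we need a family of potentials, indexed by the positions of an auxiliary random walk.

\paragraph{Lower bounds.} One simple policy attains both exponents: personalize by showing each user a post whose author is $C$ times closer, in rank, to the nearer extreme. Above the threshold, or with no reach limit, it needs only $m\gg\log n$ extremists on each side to polarize a constant fraction of the population (Theorem~\ref{thm:lower}). From such a start, if $\gamma<1$ and engagement is the product of centered opinions, \emph{every} platform that comes within a constant factor of the optimal long-run engagement produces polarization with the worst-case exponent (Corollary~\ref{cor:incentive}).

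\subsection{Related work}
Our dynamics are a one-directional, sampled version of the averaging models of DeGroot~\cite{DeGroot} and Deffuant et al.~\cite{Deffuant}, and the variant with stubborn users follows Friedkin and Johnsen~\cite{FJ}. Variance is a standard index of polarization in such models~\cite{MMT}. Dandekar, Goel and Lee~\cite{DGL} study whether particular recommenders polarize biased users. Chitra and Musco~\cite{CM} find experimentally that a network administrator can greatly increase polarization and that regularization counters this. Dean and Morgenstern~\cite{DM} and Lin et al.~\cite{Lin} analyze geometric preference dynamics, and De Pasquale, Dean and Frasca~\cite{DDF} simulate the effect of diversifying a feed. We know of no earlier rate of depolarization that holds against every platform obeying the cap.

The closest work is that of Borgs et al.~\cite{BCIV}, which builds on Celis et al.~\cite{Celis}. It differs from this paper in three ways.
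\begin{itemize}
\item \emph{What is bounded.} They bound the platform's regret with fixed preferences. We bound polarization when feeds change opinions.
\item \emph{What is regulated.} Their rules restrict differences between feeds. In our model, restricting differences between the users' marginal feeds cannot keep polarization bounded (Corollary~\ref{cor:any}).
\item \emph{Small groups.} They ask how to treat troll groups, and suggest nonlinear caps. In our model, whether a tiny group can capture the network is decided by the same threshold $\rho=1$.
\end{itemize}

For products of random stochastic matrices, exact convergence rates are known in i.i.d.\ settings~\cite{Bajovic}. Almost sure convergence is known for adapted sequences under balance-type conditions~\cite{TN,TL}, which compliant policies need not satisfy. Smoothed population protocols~\cite{SS} mix an adversarial scheduler with uniformly random meetings, whereas here the adversary also chooses the distribution that is mixed in. Golub and Jackson~\cite{GJ} relate the influence of small groups to their prominence in a fixed network.

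Our proofs borrow three ideas. The potential in Section~\ref{sec:sub} is a version of Krokhmal's higher-moment risk measure~\cite{Krokhmal}. We combine a drift bound with a mixing bound as in Harris' theorem~\cite{HM}. Section~\ref{sec:super} uses exponential tilting together with the cycle lemma~\cite{DvM}.

\section{Notation and model}\label{sec:model}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For $y\in\mathbb R^n$, $\bar y$ is the mean and $\|y\|_q=(\frac1n\sum_i|y_i|^q)^{1/q}$.

\paragraph{Users.} User $i\in[n]$ has opinion $x_i(t)\in[0,1]$ at time $t=0,1,\dots$, and her post expresses that opinion. In round $t$ she reads the post of one user $A_{t,i}\in[n]$, possibly her own, and updates to
\begin{equation}\label{eq:update}
x_i(t+1)=F\big(x_i(t),x_{A_{t,i}}(t)\big),\qquad F(y,z)=y+b(|z-y|)\,(z-y).
\end{equation}
The weight function $b:[0,1]\to(0,1)$ is nonincreasing and Lipschitz. A constant $b$ gives linear averaging, and a decreasing $b$ models confirmation bias. We set
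\[
\beta=b(0),\qquad \omega=\min\{b(1),1-\beta\},\qquad \chi_\tau=\tfrac12\omega(1-\beta)^\tau .
\]
Both weights in \eqref{eq:update} are at least $\omega$. Unrolling the update shows that $x_i(\tau)$ is a convex combination of $x_i(0)$ and the $\tau$ posts that $i$ has read, in which \emph{each post has weight at least $2\chi_\tau$}. The model is symmetric under $x\mapsto1-x$.

\paragraph{Platform.} Let $\cF_t$ be the history before round $t$. It includes $x(t)$ and may include auxiliary randomness. A policy chooses the joint law of $(A_{t,i})_{i\in[n]}$ given $\cF_t$. Let $p_i$ be the conditional law of $A_{t,i}$ and let $\bar p=\frac1n\sum_ip_i$. For $\gamma\in(0,1]$ and $C\in[1,\infty]$, the policy is \emph{$(\gamma,C)$-compliant} if in every round
\[
p_{i,j}\ge\gamma\bar p_j\quad\text{(cap)},\qquad n\bar p_j\le C\quad\text{(reach limit)},\qquad\text{for all } i,j\in[n].
\]
The cap is Formulation~1 of~\cite{BCIV} with one arm per author. It implies the cap for every grouping of posts into categories. Our upper bounds allow any dependence between the users' draws, and our lower bounds use independent draws.

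\paragraph{Personalized and common slots.} The cap holds exactly when $p_i=(1-\gamma)v_i+\gamma\bar p$ for distributions $v_i$ whose average is $\bar p$. Let $I$ be a uniformly random user and let $J=A_{t,I}$. Given $\cF_t$, the expectation over $(I,J)$ is then
\begin{equation}\label{eq:split}
(1-\gamma)\,\Ep+\gamma\,\Ec .
\end{equation}
Under both $\Ep$ and $\Ec$, $I$ is uniform and $J\sim\bar p$. Under $\Ec$ they are also independent. By the reach limit, $y_J$ has mean at most $C\bar y$ under either one, for every $y\ge0$.

\paragraph{Regulator's goal.} Let $\Pol(t)=\|x(t)-\bar x(t)\|_2^2$ and $D(t)=\max_ix_i(t)-\min_ix_i(t)$. The interval spanned by the opinions never grows, and $\Pol(t)\le D(t)\le 1$. The regulator wants to keep
\[
\cP_n(\gamma,C)=\sup\ \E\sum_{t\ge0}\Pol(t)
\]
small, where the supremum is over initial opinions and $(\gamma,C)$-compliant policies. Throughout, $b$, $\gamma$ and $C$ are fixed. Constants may depend on them, but never on $n$ or on the policy.

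\section{A first attempt: the cap on its own}\label{sec:cap}
Without a reach limit, the platform can fill the common slots with the two most extreme posts, in equal proportions. A user whose personalized slots come from the right extreme then reads that extreme with probability $1-\gamma/2$ in each round. Among $n$ users, some have streaks of length $\tau$ with $(1-\gamma/2)^\tau\approx1/n$. They end up within $(1-\beta)^\tau$ of the extreme and can replace its author. The next lemma shows that no policy produces much longer streaks on both sides at once. The proofs for this section are in Appendix~\ref{app:cap}.

\begin{lemma}\label{lem:streak}
Fix $c\in\mathbb R$, an integer $\tau\ge1$, and a policy that obeys the cap. Let $f_+$ be the fraction of users who read only opinions greater than $c$ in rounds $0,\dots,\tau-1$. Let $f_-$ be the fraction who read only opinions at most $c$. Whatever the update rule, with probability at least $1/2$,
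\[\min\{f_+,f_-\}\le4(1-\gamma/2)^\tau.\]
\end{lemma}

\begin{theorem}\label{thm:cap}
For every $\gamma\in(0,1]$, $\cP_n(\gamma,\infty)=n^{\kappa+o(1)}$, where $\kappa=\dfrac{\log(1-\beta)}{\log(1-\gamma/2)}$.
\end{theorem}

The exponent is positive even at $\gamma=1$, where all feeds have the same law.

\begin{corollary}\label{cor:any}
Suppose a regulation permits, without penalty, every policy that in each round draws all users' posts independently from one distribution. Then it permits expected cumulative polarization $n^{\log_2(1/(1-\beta))-o(1)}$.
\end{corollary}

This covers the $\ell_\infty$ constraint and Formulations~1 and~2 of~\cite{BCIV}. It also covers every nonlinear cap $p_{i,j}\ge\varphi(\bar p_j)$ with $\varphi(z)\le z$.

\section{Combining the cap with a reach limit}\label{sec:threshold}
For $C<\infty$, let $\rho=(1-\gamma)C^\beta$. For $\gamma<1$, define
\[
\phi(a)=(1-\gamma)^{-a}\big(1-\beta+\beta C^{-a}\big).
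\]
This function is strictly convex and tends to infinity as $a\to\infty$, with $\phi(0)=1$ and $\phi'(0)=-\log\rho$. So if $\rho>1$, there is a unique $\theta>0$ with $\phi(\theta)=1$. Moreover $\phi<1$ on $(0,\theta)$ and $\phi'(\theta)>0$.

\begin{theorem}\label{thm:main}
For $\gamma\in(0,1]$ and $1\le C<\infty$,
\[
\cP_n(\gamma,C)=\begin{cases}\Theta(1)&\text{if }\rho<1,\\ n^{o(1)}&\text{if }\rho=1,\\ n^{\theta+o(1)}&\text{if }\rho>1.\end{cases}
\]
\end{theorem}
\begin{proof}
The upper bounds follow by summing the bounds of Theorems~\ref{thm:sub}(i) and~\ref{thm:super} over $t$. An evenly split start gives $\cP_n=\Omega(1)$, and Theorem~\ref{thm:lower}(i) gives the lower bound for $\rho>1$.
\end{proof}

The following heuristic explains the formulas. Rank users from one extreme, and let rank $r$ read rank $r/C$ in its personalized slots. A common slot throws an extreme user back toward the bulk. Tomorrow's rank $r$ is therefore an average of today's ranks $r/(1-\gamma)$ and $r/((1-\gamma)C)$, with weights $1-\beta$ and $\beta$. Traced backward in time, the logarithm of the rank is a random walk with mean step $-\log\rho$. If $\rho<1$, extremists inherit their opinions from the bulk. If $\rho>1$, the bulk inherits its opinions from the extremists, and the walk needs about $n^\theta$ attempts to travel from rank $1$ to rank $n$.

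\section{Polarization analysis}

\subsection{Upper bound when $\rho<1$}\label{sec:sub}
We prove a robust statement. In the \emph{perturbed dynamics}, a term $\xi_i(t)$ is added to the right side of \eqref{eq:update}. The vector $\xi(t)$ may be any $\cF_{t+1}$-measurable vector that keeps the opinions in $[0,1]$. The full proofs for this subsection are in Appendix~\ref{app:sub}.

\begin{theorem}\label{thm:sub}
Suppose $C<\infty$ and $\rho<1$. There are constants $q\ge2$ and $K$ such that the following hold for all $n$, all initial opinions, all compliant policies and all $t$.
\begin{enumerate}
\item[(i)] In the perturbed dynamics, if $\E\|\xi(s)\|_q\le\sigma$ for all $s$, then
\[\E\sqrt{\Pol(t)}\le\E\|x(t)-\bar x(t)\|_q\le K(e^{-t/K}+\sigma).\]
\item[(ii)] In the unperturbed dynamics, if at most $fn$ users start above $c\in[0,1]$, then $\E\bar x(t)\le c+Kf^{1/q}$.
\end{enumerate}
\end{theorem}

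\begin{proof}[Proof sketch]
Measure the tail above a level $c$ by $s=\|(x-c)_+\|_q$. For large $q$, personalized slots multiply $s^q$ by at most about $C^\beta$. Common slots contribute almost nothing once the level is raised by $2s$. So when $\rho<1$, the tail shrinks geometrically while the level rises by a summable amount. For a large constant $\Lambda$, this makes the soft maximum $\min_{c\ge0}\{c+\Lambda\|(x-c)_+\|_q\}$ a supermartingale. If the tails are large, this drift contracts the soft range. If they are small, Lemma~\ref{lem:streak} contracts it within a constant number of rounds.
\end{proof}

The perturbation covers two variants of the model. In the \emph{anchored dynamics} with stubbornness $\sigma$, a sampled analogue of~\cite{FJ}, the update is
\[x_i(t+1)=(1-\sigma)F\big(x_i(t),x_{A_{t,i}}(t)\big)+\sigma x_i(0).\]
For the second variant, split $[0,1]$ into $k$ equal intervals, which we call categories. Let $P_{i,\ell}$ be the conditional probability that $i$ reads a post in category $\ell$, and let $\bar P_\ell$ be its average over users. Then
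\[\mathrm{Viol}(t)=\frac1n\sum_{i,\ell}(\gamma\bar P_\ell-P_{i,\ell})_+\]
is the per-user violation that is taxed in Formulation~2 of~\cite{BCIV}.

\begin{corollary}\label{cor:robust}
Suppose $C<\infty$ and $\rho<1$. With $q$ as above and a constant $K$:
\begin{enumerate}
\item[(i)] In the anchored dynamics, every compliant policy has $\E\sqrt{\Pol(t)}\le K(e^{-t/K}+\sigma)$.
\item[(ii)] In the dynamics \eqref{eq:update}, every policy that obeys the reach limit and has $\E\,\mathrm{Viol}(s)\le\nu$ for all $s$ satisfies $\E\sqrt{\Pol(t)}\le K(e^{-t/K}+1/k+\nu^{1/q})$.
\end{enumerate}
\end{corollary}

\subsection{Upper bound when $\rho\ge1$}\label{sec:super}
Set $\theta=0$ when $\rho=1$. The full proof of the next theorem is in Appendix~\ref{app:super}.

\begin{theorem}\label{thm:super}
Suppose $C<\infty$ and $\rho\ge1$, and let $a>\theta$. For all large $n$, every start and every compliant policy satisfy $\E D(t)\le2^{-\lfloor t/n^a\rfloor}$ for all $t$.
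\end{theorem}

\begin{proof}[Proof sketch]
By Lemma~\ref{lem:streak}, after a constant number of rounds one end of the range is likely to have few users near it. We then track a soft count of the users in a shrinking window at that end. Each time we charge a reader's position to the author she read, we lose a factor $C$. We ration these charges to $\alpha t$ in the first $t$ rounds, where $(1-\gamma)C^\alpha<1$, so the count decays. In return, the window must shrink like the probability that a Bernoulli$(\beta)$ walk respects the ration. For the best $\alpha$, the window empties when its relative width is $n^{-\theta-o(1)}$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
An \emph{upward ladder} on a set $H$ of users ranks $H$ by decreasing current opinion. The user of rank $r$ gets as $v_i$ the law of the member of rank $\lceil Z/C\rceil$, where $Z$ is uniform on $(r-1,r]$. If $C=\infty$, she gets the member of rank $1$. A \emph{downward ladder} is the mirror image. Users then draw independently from $(1-\gamma)v_i+\gamma\bar v$, where $\bar v=\frac1n\sum_iv_i$. If the ladders partition $[n]$, then $\bar p=\bar v\le C/n$, so the policy is compliant.

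In every round, the \emph{two-sided policy} puts an upward ladder on the $\lfloor n/2\rfloor$ users with the highest opinions and a downward ladder on the rest. The \emph{one-sided policy} puts an upward ladder on all of $[n]$.

From here on we write $\theta=\kappa$ when $C=\infty$. The full proofs of the next two results are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose that $C=\infty$, or that $C<\infty$ and $\rho>1$. Let $m=m(n)$ be integers with $m/\log n\to\infty$.
\begin{enumerate}
\item[(i)] For every $a_0\in(0,\theta)$ there are constants $\eta,K>0$ with the following property. Suppose that at least $m$ users start at $0$ and at least $m$ start at $1$, and run the two-sided policy. With probability $1-o(1)$, at all times $K\log n\le t\le n^{a_0}$, each of $[0,\frac14]$ and $[\frac34,1]$ contains at least $\eta n$ opinions. In particular $\Pol(t)\ge\eta/16$ at these times.
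\item[(ii)] Suppose that at least $m$ users start at $1$, and run the one-sided policy. With probability $1-o(1)$, all opinions are at least $1-o(1)$ after $O(\log n)$ rounds.
\item[(iii)] In the anchored dynamics, let $\lfloor n/2\rfloor$ users start at $1$ and the rest at $0$. There are a compliant policy and a constant $\eta>0$, both independent of $\sigma$, such that for each fixed $\sigma\in(0,1)$, with probability $1-o(1)$, $\Pol(t)\ge\eta/16$ throughout the first $e^{\Omega(n)}$ rounds.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) show that the conclusions of Theorem~\ref{thm:sub}(ii) and Corollary~\ref{cor:robust}(i) fail as soon as $\rho>1$. One threshold therefore governs the duration of polarization, the influence of a fringe, and the amplification of slight stubbornness.

\subsection{The platform's incentives}
The ladder is also profitable. Suppose that showing $j$'s post to $i$ earns $(x_i-\bar x)(x_j-\bar x)$ over a fixed baseline, so users engage more with strong posts from their own side. The \emph{engagement} of a policy is the expectation of this quantity, averaged over users and summed over all rounds.

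\begin{corollary}\label{cor:incentive}
Let $\gamma<1$, and take the parameters and the start of Theorem~\ref{thm:lower}(i). The optimal engagement of a compliant policy is $n^{\theta+o(1)}$. Every compliant policy within a constant factor of the optimum has $\E\sum_t\Pol(t)=n^{\theta+o(1)}$. If instead $C<\infty$ and $\rho<1$, every compliant policy has engagement $O(1)$ from every start.
\end{corollary}

\section{Conclusions and discussion}
In the dynamics studied here, a personalization cap needs a reach limit beside it. A limit $C<(1-\gamma)^{-1/\beta}$ ends polarization in a time independent of the population size, and any limit above $(1-\gamma)^{-1/\beta}$ lets it last polynomially long. The critical value depends on how much users trust like-minded posts, and on no other feature of $b$.

The results are asymptotic. The constant $K$ may be large and the fraction $\eta$ may be small, and the membership of the extreme groups in Theorem~\ref{thm:lower} changes over time. We have not determined the exact order of $\cP_n$ at $\rho=1$. Our upper bounds do not cover a cap that is enforced only on time averages, as in Formulation~3 of~\cite{BCIV}. Other open cases include heterogeneous users, repulsive updates, and platforms that observe opinions with noise.

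A regulator could also constrain the joint law of the feeds. For constant $b$, showing all users the same post with probability $\gamma$ contracts the expected range by a factor $1-\beta\gamma$ per round. That argument needs every user to read the shared post, and it would be useful to know what joint constraints achieve when some users do not.

\appendix

\section{Proofs about the cap on its own (Section~\ref{sec:cap})}\label{app:cap}

\begin{proof}[Proof of Lemma~\ref{lem:streak}]
Let $r_t$ be the mass that $\bar p$ puts on opinions greater than $c$ in round $t$, and let $f_\pm(t)$ be the two fractions after $t$ rounds. By the cap, each user reads an opinion greater than $c$ with conditional probability at most $1-\gamma+\gamma r_t$. She reads an opinion at most $c$ with conditional probability at most $1-\gamma r_t$. Put
\[G_+(t)=\prod_{s<t}(1-\gamma+\gamma r_s),\qquad G_-(t)=\prod_{s<t}(1-\gamma r_s).\]
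With the convention $0/0=0$, the ratios $f_\pm(t)/G_\pm(t)$ are nonnegative supermartingales that start at $1$. By Markov's inequality, both are at most $4$ at time $\tau$ with probability at least $1/2$. The two factors for each round sum to $2-\gamma$, so $G_+(\tau)G_-(\tau)\le(1-\gamma/2)^{2\tau}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap} and Corollary~\ref{cor:any}]
Let the opinions at some time span $[M-D,M]$. Apply Lemma~\ref{lem:streak} from that time, with $c=M-D/2$ and the least $\tau$ for which $4(1-\gamma/2)^\tau<1/n$. With probability at least $1/2$, one of $f_\pm$ is zero. If $f_+=0$, every user has read an opinion at most $c$, so every opinion ends at most $M-\chi_\tau D$. The case $f_-=0$ is symmetric. Hence $\E[D(t+\tau)\mid\cF_t]\le(1-\chi_\tau/2)D(t)$, and
\begin{equation}\label{eq:sumD}
\E\sum_tD(t)\le2\tau/\chi_\tau=O(n^\kappa\log n).
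\end{equation}
The lower bound is Theorem~\ref{thm:lower}(i). At $\gamma=1$, the policy used there draws all posts independently from $\bar v$, which proves the corollary.
\end{proof}

\section{Proofs about the upper bound when $\rho<1$ (Section~\ref{sec:sub})}\label{app:sub}
In the next two claims we condition on $\cF_t$. We write $x=x(t)$, and $x'$ for the result of the unperturbed update. For a level $c$, put
\[y=(x-c)_+,\qquad s=\|y\|_q,\qquad y^\vee=\max\{y_I,y_J\},\qquad y^\wedge=\min\{y_I,y_J\}.\]
Both weights in the update are at least $\omega$, so
\begin{equation}\label{eq:maxmin}
F(x_I,x_J)-c\le(1-\omega)y^\vee+\omega y^\wedge .
\end{equation}
Under either expectation in \eqref{eq:split}, $(y^\vee)^q$ has mean at most $(1+C)s^q\le2Cs^q$.

\begin{claim}\label{clm:common}
For all $C<\infty$, $q\ge1$, $c\in\mathbb R$ and $z>0$,
\[\Ec\big(F(x_I,x_J)-c-z\big)_+^q\le2C\big[(1-\omega)^q+(s/z)^q\big]s^q .\]
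\end{claim}
\begin{proof}
If $y^\wedge\le z$, the integrand is at most $(1-\omega)^q(y^\vee)^q$ by \eqref{eq:maxmin}. Otherwise it is at most $(y^\vee)^q\le y_I^qy_J^q/z^q$. By independence, $\Ec[y_I^qy_J^q]\le Cs^{2q}$.
\end{proof}

\begin{claim}\label{clm:drift}
If $\rho<1$, there are constants $q\ge2$ and $\lambda\in(0,1)$ such that $\E\|(x'-c-2s)_+\|_q\le\lambda s$ for all $c\ge0$.
\end{claim}
\begin{proof}
The case $s=0$ is immediate, so let $s>0$. We first bound $\Ep(F(x_I,x_J)-c)_+^q$. Let $\zeta=q^{-1/2}$.

If $y^\wedge\le(1-\zeta)y^\vee$, then \eqref{eq:maxmin} bounds the integrand by $(1-\omega\zeta)^q(y^\vee)^q$. This case contributes at most $2Ce^{-\omega\sqrt q}s^q$.

Otherwise $y_I$ and $y_J$ are both positive, and $|x_I-x_J|\le\zeta$ because $y\le1$. The weight $b'$ of the post then lies in $[b(\zeta),\beta]$. Put $h=C^{1/q}\ge1$ and $g=1-\beta+\beta h$. Jensen's inequality, with weights $1-b'$ and $b'h$ on the points $y_I$ and $y_J/h$, gives
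\begin{align*}
\big((1-b')y_I+b'y_J\big)^q&\le(1-b'+b'h)^{q-1}\big[(1-b')y_I^q+b'h\,y_J^q/C\big]\\
&\le g^{q-1}\big[(1-b(\zeta))y_I^q+\beta h\,y_J^q/C\big].
\end{align*}
This case contributes at most $g^{q-1}(g+\beta-b(\zeta))s^q$.

Combining these bounds with \eqref{eq:split} and with Claim~\ref{clm:common} for $z=2s$,
\[
\frac{\E\|(x'-c-2s)_+\|_q^q}{s^q}\le(1-\gamma)g^{q-1}\big(g+\beta-b(\zeta)\big)+2C\big[e^{-\omega\sqrt q}+(1-\omega)^q+2^{-q}\big].
\]
As $q\to\infty$ we have $g\to1$, $g^{q-1}\to C^\beta$ and $b(\zeta)\to\beta$, so the right side tends to $\rho$. Fix $q\ge2$ for which the right side is less than $1$, call its value $\lambda^q$, and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
\emph{Step 1: a soft range.} Take $q$ and $\lambda$ from Claim~\ref{clm:drift}, and let $\Lambda=3/(1-\lambda)$. For $x\in[0,1]^n$ define
\[
U(x)=\min_{c\ge0}\big\{c+\Lambda\|(x-c)_+\|_q\big\},\qquad L(x)=1-U(1-x),\qquad W(x)=U(x)-L(x).
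\]
Both $U$ and $L$ are $\Lambda$-Lipschitz in $\|\cdot\|_q$. Taking $c=1$ shows that $W\le1$. There are optimizers $c_\pm\in[0,1]$ with
\[U=c_++\Lambda s_+,\quad s_+=\|(x-c_+)_+\|_q,\qquad L=c_--\Lambda s_-,\quad s_-=\|(c_--x)_+\|_q.\]

We check that $\|(x-\bar x)_+\|_q\le U-\bar x$. If $c_+\ge\bar x$, this follows from the triangle inequality. If $c_+<\bar x$, then $\bar x-c_+\le s_+$, so $U-\bar x\ge(\Lambda-1)s_+\ge s_+\ge\|(x-\bar x)_+\|_q$. Adding the mirror inequality gives
\begin{equation}\label{eq:Wdom}
\|x-\bar x\|_q\le W(x).
\end{equation}

\emph{Step 2: drift.} Use the level $c_++2s_+$ in the definition of $U(x')$. By Claim~\ref{clm:drift},
\begin{equation}\label{eq:Udrift}
\E U(x')\le c_++2s_++\Lambda\lambda s_+=U(x)-s_+.
\end{equation}
Without perturbations, this gives $\E\bar x(t)\le\E U(x(t))\le U(x(0))\le c+\Lambda f^{1/q}$, which is (ii).

For (i), fix a constant $\tau\ge1$ with $4(1-\gamma/2)^\tau\le(2\Lambda)^{-q}$. Consider any block of $\tau$ rounds, condition on the history before it, and call its first round $0$. Let $c_\pm$ and $s_\pm$ refer to $x(0)$, write $W_t=W(x(t))$, and put
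\[S=s_++s_-,\qquad\Delta=c_+-c_-,\qquad\Xi=\sum_{t<\tau}\E\|\xi(t)\|_q.\]
Then $W_0=\Delta+\Lambda S$. Applying \eqref{eq:Udrift}, its mirror image and the Lipschitz property in each round gives
\begin{equation}\label{eq:first}
\E W_\tau\le W_0-S+2\Lambda\Xi .
\end{equation}

\emph{Step 3: mixing.} We show that for a constant $K_1\ge2\Lambda$,
\begin{equation}\label{eq:second}
\E W_\tau\le W_0-\tfrac14\chi_\tau\max\{\Delta,0\}+K_1(S+\Xi).
\end{equation}
If $\Delta\le0$, this follows from \eqref{eq:first}. Let $\Delta>0$, and define the error
\[
e_i=(x_i(0)-c_+)_++\sum_{t<\tau}\Big[(x_{A_{t,i}}(t)-c_+)_++|\xi_i(t)|\Big].
\]
Let $N_t=\E\|(x(t)-c_+)_+\|_q$. By the reach limit and Jensen's inequality, the vector with entries $(x_{A_{t,i}}(t)-c_+)_+$ has expected norm at most $CN_t$. Hence $N_{t+1}\le(1+C)N_t+\E\|\xi(t)\|_q$. Since $N_0=s_+$ and $\tau$ is a constant, $\E\|e\|_q=O(s_++\Xi)$.

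Unrolling the update gives $x_i(\tau)\le c_++e_i$ for every user. So $U(x(\tau))\le c_++\Lambda\|e\|_q$ always holds. Now apply Lemma~\ref{lem:streak} at the level $c_+-\Delta/2$. Every user outside the fraction $f_+$ has read an opinion at or below this level, so she has $x_i(\tau)\le c_+-\chi_\tau\Delta+e_i$. If $f_+\le(2\Lambda)^{-q}$, using the level $c_+-\chi_\tau\Delta\ge0$ in the definition of $U$ gives
\[
U(x(\tau))\le c_+-\chi_\tau\Delta+\Lambda\chi_\tau\Delta f_+^{1/q}+\Lambda\|e\|_q\le c_+-\tfrac12\chi_\tau\Delta+\Lambda\|e\|_q .
\]
The mirror statements hold for $L$ and $f_-$. With probability at least $1/2$, one of $f_\pm$ is at most $(2\Lambda)^{-q}$. Therefore $\E W_\tau\le\Delta-\frac14\chi_\tau\Delta+O(S+\Xi)$. As $\Delta\le W_0$, this proves \eqref{eq:second}.

\emph{Step 4: contraction.} Add $K_1+1$ times \eqref{eq:first} to \eqref{eq:second} and divide by $K_1+2$. Since $W_0=\Delta+\Lambda S$,
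\[
\E W_\tau\le W_0-\frac{S+\frac14\chi_\tau\max\{\Delta,0\}}{K_1+2}+K_1\Xi\le(1-\epsilon_0)W_0+K_1\Xi,
\qquad \epsilon_0=\frac{\min\{1/\Lambda,\chi_\tau/4\}}{K_1+2}.
\]
Remove the conditioning and iterate from time $t\bmod\tau$, when $W\le1$. This yields
\[\E W(x(t))\le(1-\epsilon_0)^{\lfloor t/\tau\rfloor}+K_1\tau\sigma/\epsilon_0.\]
Together with \eqref{eq:Wdom} and $q\ge2$, this proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Anchoring is a perturbation with $|\xi_i(t)|\le\sigma$, which gives (i).

For (ii), we couple the policy with a compliant one. Fix a round, write $V=\mathrm{Viol}(t)$, and discard the categories with $\bar P_\ell=0$. Let $B_{i,\ell}=\frac1n(P_{i,\ell}-\gamma\bar P_\ell)_+$. Each row sum of $B$ is at least the target $(1-\gamma)/n$, and the total excess is $V$. Each column sum is at least the target $(1-\gamma)\bar P_\ell$, again with total excess $V$. Scale down the rows, and then the columns, that exceed their targets. This removes mass at most $2V$. The remaining row and column deficits have the same total, so they can be filled by adding a nonnegative product matrix.

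Call the result $\tilde B$. Put $\tilde P_{i,\ell}=\gamma\bar P_\ell+n\tilde B_{i,\ell}$, and put $\tilde p_{i,j}=\tilde P_{i,\ell}\,\bar p_j/\bar P_\ell$ for each author $j$ in category $\ell$. The $\tilde p_i$ are distributions with average $\bar p$, and $\tilde p_i\ge\gamma\bar p$. So they are compliant. Since $P_{i,\ell}\le\gamma\bar P_\ell+nB_{i,\ell}$, the total variation distance between $P_i$ and $\tilde P_i$ is at most $2V$ on average over $i$.

Using fresh randomness, couple $A_{t,i}$ with $\tilde A_{t,i}\sim\tilde p_i$ so that their categories agree as often as possible. Adding this randomness to the history does not change the conditional law of later reads. The actual process is now the perturbed dynamics driven by $\tilde A$, with
\[\xi_i(t)=F(x_i,x_{A_{t,i}})-F(x_i,x_{\tilde A_{t,i}}).\]
Because $F$ is Lipschitz, $|\xi_i(t)|=O(1/k)$ when the categories agree, and $|\xi_i(t)|\le1$ otherwise. Thus $\E\|\xi(t)\|_q\le O(1/k)+(2\nu)^{1/q}$, and Theorem~\ref{thm:sub}(i) applies.
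\end{proof}

\section{Proofs about the upper bound when $\rho\ge1$ (Section~\ref{sec:super})}\label{app:super}

\begin{lemma}\label{lem:erode}
Suppose $C<\infty$ and $\rho>1$, and let $\theta'>\theta$. There are constants $\eta,\delta_*>0$ and a time $\tau=O(\log n)$ such that the following holds for all large $n$ and all compliant policies. Let $0<\delta\le\delta_*$. Suppose that all initial opinions are at most $M$, and at most $\eta n$ of them exceed $M-\delta$. Then with probability at least $1/2$, all opinions at time $\tau$ are at most $M-\delta n^{-\theta'}$.
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} Since $\phi(\theta)=1$, there is an $\alpha\in(0,1)$ with
\begin{equation}\label{eq:tilt}
\alpha=\beta\big((1-\gamma)C\big)^{-\theta},\qquad1-\alpha=(1-\beta)(1-\gamma)^{-\theta}.
\end{equation}
Put $\rho_1=(1-\gamma)C^\alpha$. Differentiating gives $\phi'(\theta)=-\log\rho_1$, so $\rho_1<1$. Choose $\epsilon\in(0,\omega)$ so small that
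\begin{equation}\label{eq:eps}
\rho_2:=(1-\gamma+\epsilon)C^\alpha<1\qquad\text{and}\qquad(1-\epsilon)\rho_1^\theta>\rho_2^{\theta'}.
\end{equation}
Choose $\delta_*\in(0,\omega]$ with $b(\delta_*/\omega)\ge(1-\epsilon)\beta$. Choose $q\ge1$ large, and then $\eta_1>0$ small, so that
\begin{equation}\label{eq:q}
2C(1-\epsilon)^{-q}\big[(1-\omega)^q+\epsilon^{-q}\eta_1\big]\le\epsilon .
\end{equation}
Finally, let $\eta=\frac14\min\{\eta_1(1-\rho_2),2^{-q}\}$, and let $\tau$ be the least integer with $\rho_2^\tau\le1/n$.

\emph{Step 2: potentials.} Let $S_t$ be an auxiliary random walk from $0$ with i.i.d.\ Bernoulli$(\beta)$ steps. For integers $\ell\ge-1$, define
\[V(t,\ell)=\P\big(S_t\le\ell,\text{ and }S_r\le\alpha r\text{ for all }r\le t\big).\]
Then $V(t,-1)=0$, $V(t,\ell)>0$ for $\ell\ge0$, and $V$ is nonincreasing in $t$. Conditioning on the last step gives
\begin{equation}\label{eq:V}
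V(t+1,\ell)=(1-\beta)V(t,\ell)+\beta V(t,\ell-1)\qquad\text{for }0\le\ell\le\alpha(t+1).
\end{equation}
Write $d_i(t)=M-x_i(t)\ge0$. For $\ell\ge0$, define
\[
\delta_{t,\ell}=\delta(1-\epsilon)^tV(t,\ell),\qquad\Phi_{t,\ell}=\frac1n\sum_i\Big(1-\frac{d_i(t)}{\delta_{t,\ell}}\Big)_+^q,\qquad\Phi_t=\Phi_{t,\lfloor\alpha t\rfloor}.
\]
We have $\Phi_{t,\ell}\le\Phi_t$, with equality for $\ell\ge\lfloor\alpha t\rfloor$. By hypothesis, $\Phi_0\le\eta$.

\emph{Step 3: one round.} Fix $0\le\ell\le\alpha(t+1)$ and condition on $\cF_t$. Put $d'=M-F(x_I,x_J)$ and $Y=(1-d'/\delta_{t+1,\ell})_+^q$. The conditional mean of $\Phi_{t+1,\ell}$ is $(1-\gamma)\Ep Y+\gamma\Ec Y$.

If $Y>0$, then $\omega\max\{d_I,d_J\}\le d'<\delta_*$. The post then has weight at least $(1-\epsilon)\beta$, so $d'\ge(1-\epsilon)((1-\beta)d_I+\beta d_J)$. Let $\pi=\beta V(t,\ell-1)/V(t+1,\ell)$, a deterministic number in $[0,1)$. By \eqref{eq:V},
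\[
\frac{d'}{\delta_{t+1,\ell}}\ge(1-\pi)\frac{d_I}{\delta_{t,\ell}}+\pi\frac{d_J}{\delta_{t,\ell-1}}.
\]
For $\ell=0$ we have $\pi=0$, and terms with index $\ell-1$ are omitted here and below. The function $z\mapsto(1-z)_+^q$ is convex and nonincreasing, so
\[\Ep Y\le(1-\pi)\Phi_{t,\ell}+\pi C\,\Phi_{t,\ell-1}.\]

For the common slots, $\delta_{t+1,\ell}\le(1-\epsilon)\delta_{t,\ell}$ gives
\[Y\le\frac{\big((1-\epsilon)\delta_{t,\ell}-d'\big)_+^q}{(1-\epsilon)^q\,\delta_{t,\ell}^q}.\]
Apply Claim~\ref{clm:common} with $c=M-\delta_{t,\ell}$ and $z=\epsilon\delta_{t,\ell}$, for which $s^q=\delta_{t,\ell}^q\Phi_{t,\ell}$. By \eqref{eq:q}, $\Ec Y\le\epsilon\Phi_{t,\ell}$ whenever $\Phi_t\le\eta_1$. On that event, therefore,
\begin{equation}\label{eq:Phi}
\E[\Phi_{t+1,\ell}\mid\cF_t]\le(1-\gamma)\big[(1-\pi)\Phi_{t,\ell}+\pi C\,\Phi_{t,\ell-1}\big]+\epsilon\Phi_{t,\ell}.
\end{equation}

\emph{Step 4: iteration.} Let $G_t$ be the event that $\Phi_r\le\eta_1$ for all $r<t$. Then $G_{t+1}\in\cF_t$ and $G_{t+1}\subseteq G_t$. By induction on $t$,
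\[\E[\Phi_{t,\ell}\mathbf 1_{G_t}]\le\eta(1-\gamma+\epsilon)^tC^\ell\qquad\text{for all }\ell\ge0.\]
Indeed, \eqref{eq:Phi} gives the inductive step for $\ell\le\alpha(t+1)$. For larger $\ell$, the left side stays the same and the right side grows.

In particular $\E[\Phi_t\mathbf 1_{G_t}]\le\eta\rho_2^t$. By Markov's inequality,
\[
\P(G_\tau^c)\le\sum_{t<\tau}\frac{\eta\rho_2^t}{\eta_1}\le\frac14,\qquad
\P\big(G_\tau\text{ and }\Phi_\tau\ge2^{-q}/n\big)\le2^q\eta\le\frac14 .
\]
So with probability at least $1/2$ we have $\Phi_\tau<2^{-q}/n$, which forces
\begin{equation}\label{eq:dist}
d_i(\tau)\ge\tfrac12\delta(1-\epsilon)^\tau V(\tau,\lfloor\alpha\tau\rfloor)\qquad\text{for every }i.
\end{equation}

\emph{Step 5: the width of the window.} Let $\ell=\lfloor\alpha\tau\rfloor$. Every binary string of length $\tau$ with $\ell$ ones has a cyclic shift whose partial sums satisfy $S_r\le r\ell/\tau\le\alpha r$: start just after a maximizer of $S_r-r\ell/\tau$. Hence $V(\tau,\ell)\ge\P(S_\tau=\ell)/\tau$. By Stirling's formula and \eqref{eq:tilt},
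\[
V(\tau,\ell)\ge\tau^{-O(1)}\Big[\Big(\frac\beta\alpha\Big)^\alpha\Big(\frac{1-\beta}{1-\alpha}\Big)^{1-\alpha}\Big]^\tau=\tau^{-O(1)}\rho_1^{\theta\tau}.
\]
The second inequality in \eqref{eq:eps} is strict, and $\rho_2^\tau\ge\rho_2/n$. So the right side of \eqref{eq:dist} is at least $\delta n^{-\theta'}$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
First let $\rho>1$. Pick $\theta'\in(\theta,a)$ and take $\eta,\delta_*,\tau$ from Lemma~\ref{lem:erode}. Fix a constant $\tau_0$ with $4(1-\gamma/2)^{\tau_0}\le\eta$. Suppose that the opinions at time $t$ span $[M-D,M]$ with $D>0$, and put $\delta=D\min\{\delta_*,\chi_{\tau_0}\}$.

Apply Lemma~\ref{lem:streak} at the midpoint. With probability at least $1/2$, at time $t+\tau_0$ one endpoint has at most $\eta n$ opinions at distance less than $\delta$ from it. Conditionally on this, Lemma~\ref{lem:erode} or its mirror image applies to that endpoint. Hence
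\[
\E[D(t+\tau_0+\tau)\mid\cF_t]\le\Big(1-\tfrac14\min\{\delta_*,\chi_{\tau_0}\}\,n^{-\theta'}\Big)D(t).
\]
Since $D(t)$ is nonincreasing and $(\tau_0+\tau)n^{\theta'}=o(n^a)$, iterating proves the theorem for $\rho>1$.

If $\rho=1$, then $\phi(a)>1$ by strict convexity. This inequality persists when $C$ is replaced by a slightly larger $C'$, so the exponent for $(\gamma,C')$ is less than $a$. Every $(\gamma,C)$-compliant policy is $(\gamma,C')$-compliant, and the first case applies.
\end{proof}

\section{Proofs about the lower bounds (Section~\ref{sec:lower})}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (iii) we use an upward ladder on the users who start at $1$ and a downward ladder on the rest. In all three parts, by symmetry and a union bound, it suffices to study an upward ladder on a set $H$ of size $h\ge\lfloor n/2\rfloor$.

The \emph{distance} of an opinion $x$ is $1-x$. For real $r>0$, let $Q_t(r)$ be the distance of the member of $H$ of rank $\min\{\lceil r\rceil,h\}$ at time $t$. Let $r\le h$. If at least $r$ members of $H$ have distance at most $y$ after round $t$, then $Q_{t+1}(r)\le y$. This also holds for the two-sided policy, where $H$ changes, because there ranks in $H$ are ranks in $[n]$.

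\emph{Step 1: parameters.} Fix $a\in(0,\theta)$, with $a>a_0$ in part (i). If $C<\infty$, let $u_*=1-\gamma$ and $B=C$. If $C=\infty$, let $u_*=1-\gamma/2$ and let $B$ be a large constant. In both cases $u_*^{-a}(1-\beta+\beta B^{-a})<1$. So there are $g>1/u_*$ and $\beta'\in(0,\beta)$ such that
\[\psi(a')=g^{a'}\big(1-\beta'+\beta'B^{-a'}\big)\]
satisfies $\psi(a)\le1$. Since $\psi$ is convex and $\psi(0)=1$, we have $\psi\le1$ on $[0,a]$. Fix $u\in(1/g,u_*)$, so that $gu>1$.

Choose $d_1\in(0,1]$ with $b(d_1)\ge\beta'$, and let $d_0=\omega d_1$. We use the following fact.
\begin{quote}
$(*)$ If a reader has distance $d\le y$ and a post has distance $d'\le y'$, where $0\le y-y'\le d_0$, then the reader's distance after the update \eqref{eq:update} is at most $(1-\beta')y+\beta'y'$.
\end{quote}
There are three cases. If $d\le d'$, the new distance is at most $y'$. If $0<d-d'\le d_1$, it is at most $(1-\beta')d+\beta'd'$. If $d-d'>d_1$, it is at most $y-\omega d_1\le y'$.

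Next choose $a_1\in(0,a)$ so small that $g^{a_1}(1-B^{-a_1})\le d_0$. For a constant $A\ge1$, define the envelope
\[w(z)=\min\{z^{a_1},Az^a\}.\]
It is increasing, and $w(z)\ge1$ for $z\ge1$. Wherever the second term is the minimum, $w(z)\le A^{-a_1/(a-a_1)}$. Take $A$ so large that this bound is at most $d_0g^{-a}$. For $z\in(0,1]$, let $a'\in\{a_1,a\}$ be the exponent of a term that attains the minimum at $z$. Then
\begin{equation}\label{eq:env}
w(sz)\le s^{a'}w(z)\ \text{ for all }s>0,\qquad g^{a'}(1-B^{-a'})\,w(z)\le d_0 .
\end{equation}

\emph{Step 2: typical rounds.} Say that the member of rank $j$ \emph{climbs} if she reads a member of $H$ of rank at most $\lceil j/B\rceil$. Given the history, members climb independently, each with probability at least $u_*-1/n$. For finite $C$ this comes from the personalized slots. For $C=\infty$, each member reads rank $1$ with probability $1-\gamma+\gamma h/n$.

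For a large integer $m_0\le uh$, call a round \emph{typical} if, for every integer $N\in[m_0,h]$, at least $u(N+1)$ of the top $N$ members climb. By Hoeffding's inequality and a union bound over $N$, a round is atypical with conditional probability $O(e^{-c_*m_0})$, for a constant $c_*>0$.

Taking $N=\lfloor r/u\rfloor$ shows that a typical round has the following property for every real $r\in[m_0,uh]$.
\begin{quote}
$(**)$ At least $r$ members of $H$ have distance at most $Q_t(r/u)$ and read a post of distance at most $Q_t(r/(uB))$.
\end{quote}
For the one-sided policy, $(**)$ also holds for $un<r\le n$, since every user reads a post of rank at most $\lceil n/B\rceil$. Let $R_{\max}=\infty$ for the one-sided policy and $R_{\max}=uh$ otherwise.

\emph{Step 3: the envelope is preserved.} Let $R>0$ and $m_0\le R'\le\min\{guR,R_{\max}\}$, and let $c\ge0$. We claim that in a typical round, under the update \eqref{eq:update},
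\begin{equation}\label{eq:step}
Q_t(r)\le c+w(r/R)\ \ \forall r\quad\Longrightarrow\quad Q_{t+1}(r)\le c+w(m_0/R')+w(r/R')\ \ \forall r .
\end{equation}
By monotonicity it suffices to consider $r\le h$. If $r>R'$, the right side is at least $1$. If $m_0\le r\le R'$, put $z=r/R'$ and take $a'$ as in \eqref{eq:env}. Since $r/(uR)\le gz$,
\[
Q_t(r/u)\le y:=c+g^{a'}w(z),\qquad Q_t(r/(uB))\le y':=c+(g/B)^{a'}w(z),
\]
and $0\le y-y'\le d_0$. By $(*)$ and $(**)$, $Q_{t+1}(r)\le c+\psi(a')w(z)\le c+w(r/R')$. Finally, if $r<m_0$, then $Q_{t+1}(r)\le Q_{t+1}(m_0)\le c+w(m_0/R')$. This proves \eqref{eq:step}.

\emph{Step 4: parts (i) and (ii).} Take $m_0=\lceil K_0\log n\rceil$, with the constant $K_0$ so large that the first $n^a$ rounds are all typical with probability $1-o(1)$. Work on this event. Let $R_t=\min\{m(gu)^t,R_{\max}\}$, which exceeds $m_0$ for large $n$. Initially $Q_0(r)=0$ for $r\le R_0$, so $Q_0(r)\le w(r/R_0)$ for all $r$. By \eqref{eq:step}, for all $t\le n^a$ and all $r$,
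\[
Q_t(r)\le c_t+(r/R_t)^{a_1},\qquad
c_t=\sum_{s=1}^tw(m_0/R_s)=O\Big(\Big(\frac{m_0}{m}\Big)^a+t\Big(\frac{m_0}{R_{\max}}\Big)^a\Big).
\]

In (i), $c_t=o(1)$ uniformly for $t\le n^{a_0}$, and $R_t=uh\ge un/3$ once $t\ge K\log n$. With $\eta=\frac u3\,8^{-1/a_1}$, we get $Q_t(\eta n)\le\frac18+o(1)\le\frac14$. The same holds at the other end. One of the two groups lies at least $\frac14$ from the mean, so $\Pol(t)\ge\eta/16$.

In (ii), $R_t\ge n^2$ at some time $t=O(\log n)$. At that time $Q_t(n)\le c_t+n^{-a_1}=o(1)$. The smallest opinion never decreases afterward.

\emph{Step 5: part (iii).} Keep $R=R'=uh$. Take $m_0=\lceil\epsilon_\sigma n\rceil$, with $\epsilon_\sigma>0$ so small that $w(m_0/R)\le\sigma/8$ for large $n$. The first $e^{\Omega(n)}$ rounds are all typical with probability $1-o(1)$.

Every member of $H$ is anchored at $1$, so the anchored update is \eqref{eq:update} followed by multiplying her distance by $1-\sigma$. Since $(1-\sigma)(\frac18+\frac\sigma8)\le\frac18$, implication \eqref{eq:step} shows that the bound $Q_t(r)\le\frac18+w(r/R)$ is preserved in typical rounds. It holds at $t=0$. With the $\eta$ of Step 4, which does not depend on $\sigma$, we get $Q_t(\eta n)\le\frac14$ and conclude as before.
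\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:incentive}]
Let $X_t$ be the mean of $(x_I-\bar x)(x_J-\bar x)$ given $\cF_t$, so that engagement is $\E\sum_tX_t$. If $C<\infty$, the Cauchy--Schwarz inequality and the reach limit give $|X_t|\le\sqrt C\,\Pol(t)$. With Theorem~\ref{thm:sub}(i), this proves the last assertion.

Now let $\rho>1$ or $C=\infty$. Every compliant policy has $\E\sum_tD(t)\le n^{\theta+o(1)}$, by Theorem~\ref{thm:super} or by \eqref{eq:sumD}. Since $|X_t|\le\sqrt{\Pol(t)}\,D(t)$ and $D(t)\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\E\sum_t|X_t|\le\Big(n^{\theta+o(1)}\,\E\sum_t\Pol(t)\Big)^{1/2}\le n^{\theta+o(1)}.
\end{equation}

Under the two-sided policy, let $y_i$ be the mean opinion of a post drawn from $v_i$. Common slots contribute zero to $X_t$, so
\[
X_t=\frac{1-\gamma}{2n^2}\sum_{i,i'}(x_i-x_{i'})(y_i-y_{i'}).
\]
Each ladder preserves order. Also, $y_i\ge x_i$ on the upward ladder and $y_i\le x_i$ on the downward ladder. So every term is nonnegative. With probability $1-o(1)$, in all the rounds covered by Theorem~\ref{thm:lower}(i), at least $2\eta^2n^2$ terms are at least $\frac14$, and then $X_t\ge(1-\gamma)\eta^2/4$.

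Since $a_0<\theta$ is arbitrary, the optimal engagement is $n^{\theta+o(1)}$. For a policy within a constant factor of the optimum, the first inequality in \eqref{eq:CS} forces $\E\sum_t\Pol(t)\ge n^{\theta-o(1)}$. The matching upper bound follows from $\Pol(t)\le D(t)$.
\end{proof}

\end{document}
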